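# Undecidability of strong duality with super efficiency in integer vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrange-Wolfe and Mond-Weir duals, with nonnegative matrix multipliers, of integer linear programs ordered by the Pareto cone. For every number $p\ge2$ of objectives, we prove that no algorithm decides whether a given super minimizer is a value of these duals, or whether it is a super maximizer of the Mond-Weir dual. This holds with fixed numbers of constraints and of variables, some of the variables being unbounded. The duality gap cannot be approximated, and the size of the smallest multiplier has no computable bound. Existence of a multiplier is exactly as hard as the halting problem. For biobjective 0–1 programs it is $\Sigma_2^{\mathrm P}$-complete.

**Keywords:** Super efficiency, strong duality, Lagrange multiplier, multiobjective integer programming, Hilbert's tenth problem.

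**2020 MSC:** 90C29, 90C46, 90C10, 03D35.

## 1. Introduction

Super efficiency singles out the efficient points at which trade-offs stay bounded. It is due to Borwein and Zhuang [1] in normed spaces and to Zheng [18] in locally convex spaces. Its duality theory, like that of ordinary efficiency [3], rests on the vector Lagrangian $F+T\circ G$, whose multiplier $T$ is a positive linear operator.

Mehra [11] proved that super minimizers of nearly convexlike problems are maximizers of the Lagrange dual, under a constraint qualification. Xia and Qiu [16] extended this to nearly subconvexlike problems. Yu [17] formulated four duals and sought the stronger conclusion that a super minimizer is a *super* maximizer. His Lagrange-Wolfe and Mond-Weir duals use operator multipliers, and his two mixed duals use scalar ones. Under his convexity hypothesis he converts each kind into the other.

These successive weakenings of convexity raise two questions. What is the exact condition for strong duality? And how different are the two kinds of multipliers once convexity is dropped? Integer linear programs are the basic test case. For one objective the answer is classical: the Lagrange dual is a linear program over the convex hull of the integer points satisfying the retained constraints [5]. Matrix multipliers for several objectives have been studied by Dunbar, Sinha and Schaefer [4] and by Brun, Perini, Sinha and Schaefer [2], who compare the resulting bounds with convex hull bounds.

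We show that, from two objectives on, **no algorithmically checkable condition is necessary and sufficient for strong duality with operator multipliers**. To each Turing machine we attach an integer linear program with an evident super minimizer. If the machine halts, this point has a multiplier and is a super maximizer of the Mond-Weir dual. Otherwise every Lagrangian takes a value that is lower by at least one unit in every objective. The dimensions of these programs are fixed, so linear optimization over their feasible sets takes polynomial time [9]. We also prove a matching upper bound and determine the complexity for biobjective 0–1 programs.

The closest undecidability results known to us are those of Jeroslow [7] on integer programs with quadratic constraints, and of Hieronymi, Nguyen and Pak [6] on Presburger arithmetic with irrational coefficients and several quantifier alternations. Like Jeroslow, we start from Hilbert's tenth problem. Here, however, the program is linear, the unknown $T$ is real, and the integer variables are only universally quantified. Both integrality and multiplication have to be forced on $T$ through two Lagrangian inequalities. We borrow from knapsack reductions the device of encoding a cardinality equation in large coefficients.

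Section 2 recalls the dual problems and the tools that we need. Section 3 gives the construction and applies it to the duals.

## 2. Notations and preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, $\mathcal C=\mathbb R^p_+$ and $\mathbf 1=(1,\dots,1)$. The unit vectors are $\mathbf e_j$. Inequalities between vectors or matrices are entrywise, and $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$. A vector $y$ *dominates* $w$ if $y\le w$ and $y\neq w$.

**Definition 2.1** ([1, 18]). A point $\bar y\in A\subset\mathbb R^p$ is a *super minimizer* of $A$, written $\bar y\in\operatorname{SuMin}A$, if every neighborhood $V$ of $0$ admits a neighborhood $U$ of $0$ with
$$\operatorname{cl}\operatorname{cone}(A-\bar y)\cap(U-\mathcal C)\subset V.$$
It is a *super maximizer* if $-\bar y\in\operatorname{SuMin}(-A)$.

For $\nu\in\mathbb N$, let $O_\nu=\{w:\nu w_i+\langle\mathbf 1,w\rangle>0\text{ for all }i\}$. This open convex cone contains $\mathcal C\setminus\{0\}$.

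**Lemma 2.2.** *For $\bar y\in A$, the following are equivalent:*

1. $\bar y\in\operatorname{SuMin}A$;
2. $\operatorname{cl}\operatorname{cone}(A-\bar y)\cap(-\mathcal C)=\{0\}$;
3. $(\bar y-A)\cap O_\nu=\emptyset$ *for some $\nu$.*

*Proof.* A ray in $-\mathcal C$ lies in every $U-\mathcal C$, so (1) implies (2). Under (2), compactness of the unit sphere gives $c>0$ with $\operatorname{dist}(w,-\mathcal C)\ge c\|w\|$ on the closed cone, which yields (1). Openness of $O_\nu$ shows that (3) implies (2). Finally, cluster points of unit vectors $w^\nu\in O_\nu$ lie in $\mathcal C$, so (2) implies (3). □

Our primal problem is
$$\text{(IP)}\qquad \mathcal C\text{-minimize }F(x)\quad\text{subject to}\quad G(x)\le0,\quad x\in X=\{x\in\mathbb Z^n:Mx\le b\},$$
where $F:\mathbb R^n\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb R^m$ are affine and all data are integers. The feasible set is $\Omega$. For a real $p\times m$ matrix $T\ge0$, put
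$$L_T=F+TG,\qquad \Psi(T)=\operatorname{SuMin}L_T(X).$$
The Lagrange-Wolfe dual (LWD) and the Mond-Weir dual (MWD) of [17] maximize, respectively, over
$$S_1=\bigcup_{T\ge0}\Psi(T),\qquad S_2=\{F(x):x\in X,\ T\ge0,\ L_T(x)\in\Psi(T),\ TG(x)\ge0\}.$$

**Definition 2.3.** A matrix $T\ge0$ is a *multiplier* of $\bar x\in\Omega$ if $F(\bar x)\in\Psi(T)$.

**Lemma 2.4** (Weak Duality; cf. [11, 16, 17]). *No point of $F(\Omega)$ dominates a point of $S_1\cup S_2$. For $\bar x\in\Omega$, each of the conditions $F(\bar x)\in S_1$ and $F(\bar x)\in S_2$ is equivalent to the existence of a multiplier. Every multiplier satisfies $TG(\bar x)=0$.*

*Proof.* Each $u\in S_1\cup S_2$ satisfies $u\le w$ for some $T\ge0$ and $w\in\Psi(T)$. If $\bar x\in\Omega$ and $F(\bar x)\le u$, then $L_T(\bar x)\le F(\bar x)\le u\le w$. Since $w$ is minimal, equality holds throughout. All the assertions follow. □

*Remark 2.5.* A multiplier thus makes $F(\bar x)$ a maximizer of both duals. Super maximality needs a separate proof, even under the hypotheses of [17, Theorems 3.4 and 3.10]. Take $X=\mathbb R^2$, $F(x)=x$, $G(x)=-x$ and $Tv=(0,tv_1+v_2)$ with $t>0$. Then $L_T(x)=(x_1,-tx_1)$, so $(1,-t)\in S_1\cap S_2$ for all $t>0$. Hence the super minimizer $0$ is not a super maximizer. See [12] for counterexamples of this kind for proper efficiency. We use only the formulation of the duals from [17].

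We need three classical results.

**(A)** The halting set $H\subset\mathbb N$ is recursively enumerable, and its complement is not. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], $H$ is Diophantine. After introducing unknowns for the parameter and for the monomials, we obtain a finite system with integer coefficients
$$\Phi_\nu(N):=c_\nu+\sum_{i=1}^r\sum_{j=0}^r c_{\nu ij}N_iN_j=0\qquad(N_0:=1),\tag{2.1}$$
which is solvable in $N_1,\dots,N_r\in\mathbb N$ if and only if $e\in H$. Only the constants $c_\nu$ depend on $e$, and they do so computably.

**(B)** The first-order theory of the ordered real field is decidable, and a satisfiable formula with rational coefficients has a real algebraic solution [15].

**(C)** (Flatness [8].) For each $d$ there is a constant $W_d$ such that every convex body in $\mathbb R^d$ without integer points has width at most $W_d$ with respect to some nonzero integer linear form.

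The next lemma forces two vectors to lie near different coordinate axes and to have nearly equal lengths. We shall use it at two scales.

**Lemma 2.6.** *Let $\kappa\ge18$ and $s>0$, and let $g,g'\in\mathbb R^2$ satisfy*
$$0<g_1\le2\kappa s,\quad g_1+\kappa g_2\le0,\qquad 0<g'_2\le2\kappa s,\quad \kappa g'_1+g'_2\le0.$$
*For $P=(p_1,p_2)\ge0$ and $Q=(q_1,q_2)\ge0$, put*
$$w=Q-\kappa P+s(-\kappa/2,1),\qquad w'=P-\kappa Q+s(1,-\kappa/2).$$
*If no element of $\{w,w'\}+\mathbb Ng+\mathbb Ng'$ is $\le-s\mathbf 1$, then $p_2+q_1\le s$ and $|p_1-q_2|\le5s$.*

*Proof.* Write $\lambda v=v_1+\kappa v_2$ and $\lambda'v=\kappa v_1+v_2$. Let $v\in\{w,w'\}$. If $v_1\le-s$, choose $j\in\mathbb N$ such that the first coordinate of $v+jg$ lies in $(-s-2\kappa s,-s]$. Its second coordinate exceeds $-s$, so $\lambda v\ge\lambda(v+jg)>-4\kappa s$. Symmetrically, $v_2\le-s$ implies $\lambda'v>-4\kappa s$. Both bounds hold if $v_1,v_2>-s$. Hence one of the following four sums exceeds $-8\kappa s$:
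$$\begin{aligned}
\lambda w+\lambda'w'&=-(\kappa^2-1)(p_2+q_1)+\kappa s,\\
\lambda'w+\lambda w'&=-(\kappa^2-1)(p_1+q_2)+(2-\kappa^2)s,\\
\lambda w+\lambda w'&=-(\kappa-1)\lambda(P+Q)+(1+\kappa/2-\kappa^2/2)s,\\
\lambda'w+\lambda'w'&=-(\kappa-1)\lambda'(P+Q)+(1+\kappa/2-\kappa^2/2)s.
\end{aligned}$$
The last three are at most $-8\kappa s$. Therefore both $\lambda w$ and $\lambda'w'$ exceed $-4\kappa s$. The first identity gives $p_2+q_1<9\kappa s/(\kappa^2-1)\le s$. Moreover,
$$-4\kappa s<\lambda w\le s+\kappa(q_2-p_1)+\kappa s/2,$$
so $p_1-q_2\le5s$. The opposite bound is symmetric. □

## 3. Strong duality

We first reduce (2.1) to a problem about vectors in the plane, which is then realized by an integer linear program.

### 3.1. Planar systems and multipliers

Fix $k=2000$, $\rho=1/k$, $a=(k,-1)$ and $a'=(-1,k)$. We use a second coordinate system on $\mathbb R^2$,
$$w^{(1)}=w_1+\rho w_2,\qquad w^{(2)}=\rho w_1+w_2,$$
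and write $w=[w^{(1)},w^{(2)}]$. These are the *bracket coordinates* of $w$. Since $a=[k-\rho,0]$ and $a'=[0,k-\rho]$,
$$D:=\mathbb R_+a+\mathbb R_+a'=\{w:w^{(1)},w^{(2)}\ge0\}\supset\mathbb R^2_+.$$

**Definition 3.1.** A *planar system* has finitely many scalar unknowns $\xi_j\ge0$ and vector unknowns $P_i\in\mathbb R^2_+$. It consists of two finite lists, called *tests* and *steps*, of expressions
$$g=\sum_j\xi_j(\alpha_j,\alpha'_j)+\sum_i\beta_iP_i\tag{3.1}$$
with rational coefficients. An assignment is a *solution* if no sum of one test and finitely many steps lies in $-D$. Steps may be repeated or absent. A solution is *regular* if $\langle\mathbf 1,h\rangle\ge\sum_j\xi_j>0$ for every step $h$.

**Lemma 3.2.** *From a planar system one can compute an instance of* (IP) *with $p=2$, linear $F$ and $G$, and*
$$X=\Big\{x\in\mathbb N^n:\sum_{j\in J}x_j\le1\Big\}\tag{3.2}$$
*for some index set $J$, such that:*

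1. $F(\Omega)=\{0,(1,-1),(-1,1)\}+\mathbb Na+\mathbb Na'$;
2. *if the system has a regular rational solution, then $\bar x=0$ has an integer multiplier;*
3. *if the system has no solution, then for every $T\ge0$ some $x\in X$ satisfies $L_T(x)\le-\mathbf 1$.*

*The dimensions $n,m$ depend only on the numbers of unknowns, tests and steps.*

*Proof.* Multiply all tests and steps by one positive integer, so that their coefficients become integers and the regular solutions satisfy $\langle\mathbf 1,h\rangle\ge k\sum_j\xi_j$. The solutions are unchanged.

The matrix $T$ will have two columns $A_j,A'_j$ for each scalar unknown, one column $P_i$ for each vector unknown, and one further column $W$. We specify each variable of (IP) by its coefficient in $L_T$, which we call an *item*. An item is a constant vector plus an integer combination of the columns of $T$, so the items determine $F$ and $G$. For $g$ as in (3.1), let
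$$\hat g=\sum_j(\alpha_jA_j+\alpha'_jA'_j)+\sum_i\beta_iP_i+2W-\Big(12+5\sum_j(|\alpha_j|+|\alpha'_j|)\Big)\mathbf 1.$$
The items indexed by $J$ are $\hat g$ for each test $g$, together with
$$(1,-1)-W,\qquad(-1,1)-W,\tag{3.3}$$
$$A'_j-kA_j+(-k/2,1),\qquad A_j-kA'_j+(1,-k/2).\tag{3.4}$$
The remaining items are $a$, $a'$, and $\hat h$ for each step $h$.

(1) If $x$ uses an item with a hat, the component of $G(x)$ belonging to $W$ is positive. If $x$ uses an item (3.4) and none with a hat, some component of $G(x)$ equals $1$. All other points of $X$ are feasible.

(3) Suppose that $T\ge0$ and that no value of $L_T$ is $\le-\mathbf 1$. By (3.3), both entries of $W$ are less than $2$. Let $\xi_j$ be the first entry of $A_j$. Apply Lemma 2.6 to (3.4), with $\kappa=k$, $s=1$ and the vectors $a,a'$. All entries of $A_j-(\xi_j,0)$ and $A'_j-(0,\xi_j)$ then have modulus at most $5$. Consequently $\hat g\le g-2\cdot\mathbf 1$ for every test or step $g$, evaluated at $(\xi,P)$.

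Suppose that a test plus some steps equals $-ta-t'a'$ with $t,t'\ge0$. Add $\lfloor t\rfloor a+\lfloor t'\rfloor a'$ to the sum of the corresponding items. This gives a value of $L_T$ that is at most
$$-(t-\lfloor t\rfloor)a-(t'-\lfloor t'\rfloor)a'-2\cdot\mathbf 1\le-\mathbf 1,$$
a contradiction. Thus $(\xi,P)$ is a solution.

(2) Let $(\xi,P)$ be a regular rational solution. Take $T$ with columns $\tau(\xi_j,0)$, $\tau(0,\xi_j)$, $\tau P_i$ and $W=0$, where $\tau$ is a large integer clearing all denominators. Put $\varphi(w)=\max(w^{(1)},w^{(2)})$. Adding $a$ or $a'$ does not decrease $\varphi$.

Consider the sums $w=g+h_1+\dots+h_q$, where the $h_i$ are steps and either $g$ is a test, or $q\ge1$ and $g\in\{0,-\xi_ja,-\xi_ja'\}$. In the first case $\varphi(w)>0$ because we have a solution. In the second it holds because $\langle\mathbf 1,w\rangle>0$. Moreover, $\langle\mathbf 1,w\rangle$ grows at least linearly with $q$, and there are finitely many sums for each $q$. Hence $\varphi(w)\ge c(1+q)$ for some $c>0$.

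If $x$ uses an item with a hat, then $L_T(x)$ is the sum of such a $\tau w$, an element of $\mathbb Na+\mathbb Na'$, and an error $O(1+q)$ independent of $\tau$. So $\varphi(L_T(x))>0$ for all these $x$ once $\tau$ is large.

If $x$ uses an item (3.4) and none with a hat, one bracket coordinate of $L_T(x)$ is at least $1/2$. The remaining values are those in (1). Thus no value dominates $0$.

Finally, for large $\tau$ every item outside $J$ has positive coordinate sum. All but finitely many values of $L_T$ therefore lie in the half-plane $\langle\mathbf 1,w\rangle\ge0$. Lemma 2.2 gives $0\in\Psi(T)$. □

### 3.2. Planar systems and Diophantine equations

We now attach a planar system to (2.1). Its vector unknowns are $P_i,Q_i$ for $1\le i\le r$. Its scalar unknowns are
$$\sigma,\qquad y_0,\dots,y_{r+1},\qquad Z_i,\qquad z_{ij}\quad(1\le i\le r,\ 1\le j\le r+1).$$
We abbreviate $\varepsilon=y_{r+1}$ and $z_{i0}=y_i$. The pair $P_i,Q_i$ will determine an integer $N_i$. The tests will force $Z_i\approx N_i\sigma$ and $z_{ij}\approx N_iy_j$, with errors of order $\varepsilon$.

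Let $L=2r+5$, and let $s$ be $400L^2$ times the sum of all scalar unknowns. Put $\eta_l=\zeta_{il}=0$ for $l=0,1$. For $0\le j\le r+1$, put
$$\eta_{2j+2}=y_j,\quad\eta_{2j+3}=-y_j,\qquad\zeta_{i,2j+2}=z_{ij},\quad\zeta_{i,2j+3}=-z_{ij}.$$
For $0\le l\le L$, define
$$\omega_l=[2-l,\ l^2+l-1],\qquad\delta_l=\sigma\omega_l+[\eta_l,0],\qquad\Delta_{il}=Z_i\omega_l+[\zeta_{il},0].$$
Finally, let
$$f=s(20,-1)=s[20-\rho,-0.99],\qquad f'=s(-1,20)=s[-0.99,20-\rho],$$
$$B_i=Q_i-20P_i,\qquad B'_i=P_i-20Q_i.$$

The **steps** are $f'$ and $f_l=f+\delta_l$ for $0\le l\le L$. The **tests** are, for each $i$,
$$B_i+s(-10,1),\qquad B'_i+s(1,-10),\tag{3.5}$$
$$B'_i-[0,(20-\rho)s],\tag{3.6}$$
$$B_i-\Delta_{i0}+[-10s,\varepsilon],\tag{3.7}$$
$$B_i-\Delta_{i1}+[\varepsilon,\varepsilon],\tag{3.8}$$
$$B_i-\Delta_{il}+[\varepsilon,-2l^2\varepsilon]\qquad(2\le l\le L),\tag{3.9}$$
together with $[\ell,0]$ for each of the linear forms
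$$\ell=y_0-\Gamma(z_{i,r+1}+\varepsilon),\qquad \ell=y_0\pm2\Big(c_\nu y_0+\sum_{i=1}^r\sum_{j=0}^r c_{\nu ij}z_{ij}\Big).\tag{3.10}$$
Here $\Gamma=24L^2\big(1+\max_\nu\sum_{i,j}|c_{\nu ij}|\big)$.

**Lemma 3.3.** *If this planar system has a solution, then (2.1) is solvable in $\mathbb N$.*

*Proof.* All forms (3.10) are positive, so $y_0>0$ and $s>0$. Also $\sigma,\varepsilon\le s$. In Steps 1–4 we fix $i$ and omit it from the notation.

*Step 1: the integer $N$.* In the original coordinates, $\omega_0=(2+\rho,-1-2\rho)/(1-\rho^2)$. Hence Lemma 2.6 applies to (3.5), with $\kappa=20$, $g=f_0$ and $g'=f'$. In its notation,
$$B^{(1)}\le q_1+\rho q_2-20p_1\le2s,$$
and symmetrically $B'^{(2)}\le2s$.

Let $N$ be the least integer with $(B'+Nf')^{(2)}>0$. The last bound gives $N\ge0$. The sum of (3.6) and $Nf'$ has nonpositive second bracket coordinate, so its first one is positive. Thus
$$B'+Nf'\in D.\tag{3.11}$$

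*Step 2: the error $E=-B-Nf$.* Put $\tilde P=P-(Ns,0)$ and $\tilde Q=Q-(0,Ns)$. Then $E=20\tilde P-\tilde Q$, and (3.11) says that $\tilde P-20\tilde Q\in D$. Write $t=\tilde Q^{(2)}$. Since $p_2,q_1\ge0$, we have $\tilde P^{(2)}\ge\rho\tilde P^{(1)}$ and $\tilde Q^{(1)}\ge\rho t$. Therefore
$$\tilde P^{(1)}\ge20\tilde Q^{(1)}\ge20\rho t,\qquad\tilde P^{(2)}\ge\max(20t,\,20\rho^2t).$$
It follows that $E^{(2)}\ge|t|/2$ and $E^{(1)}\ge399\rho t\ge-|t|/5$. In particular,
$$E^{(2)}\ge0,\qquad -E^{(1)}\le E^{(2)}/2.\tag{3.12}$$

*Step 3: the difference $d=Z-N\sigma$.* We claim that $\gamma:=E^{(2)}-d-\varepsilon$ is negative. Suppose that $\gamma\ge0$. Put
$$\mu=-f_0^{(2)}=0.99s+\sigma\in(0,2s],\qquad j=\min(N,\lfloor\gamma/\mu\rfloor).$$
The sum of (3.7) and $(N-j)f_0$ is
$$w=-E-d\omega_0+[-10s,\varepsilon]-jf_0,$$
and $w^{(2)}=-\gamma+j\mu\le0$. If $j=N$, then $w$ is the test itself and $w^{(1)}=B^{(1)}-2Z-10s<0$. Otherwise $\gamma<2s(j+1)$, and (3.12) gives
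$$w^{(1)}\le2\gamma+2\varepsilon-10s-19js<0.$$
In both cases $w\in-D$, a contradiction. Thus $E^{(2)}<d+\varepsilon$.

The sum of (3.8) and $Nf_1$ is $-E+[\varepsilon-d,\varepsilon-d]$. It has a positive bracket coordinate, so $d<\varepsilon+E^{(2)}/2$ by (3.12). Combining these inequalities, we get
$$-\varepsilon<d<3\varepsilon,\qquad -E^{(1)}<2\varepsilon.\tag{3.13}$$

*Step 4: multiplication.* For $l\ge2$, the sum of (3.9) and $Nf_l$ is
$$-E-d\omega_l+[\varepsilon+N\eta_l-\zeta_l,\ -2l^2\varepsilon].$$
Its second bracket coordinate is nonpositive by (3.12) and (3.13). So its first is positive, which gives
$$\zeta_l-N\eta_l<3\varepsilon+(l-2)d\le3L\varepsilon.$$
Using both signs and restoring $i$, we obtain
$$|z_{ij}-N_iy_j|\le3L\varepsilon\qquad(1\le i\le r,\ 0\le j\le r+1).\tag{3.14}$$

*Step 5: the equations.* Since $z_{j0}=y_j$, (3.14) yields $|y_j-N_jy_0|\le3L\varepsilon$ for $1\le j\le r$, and this is trivial for $j=0$. It also yields $N_i\varepsilon\le z_{i,r+1}+3L\varepsilon$. Hence, for $0\le j\le r$,
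$$|z_{ij}-N_iN_jy_0|\le3L(N_i+1)\varepsilon\le12L^2(z_{i,r+1}+\varepsilon)<12L^2y_0/\Gamma.$$
By (3.10) and the choice of $\Gamma$, we have $|\Phi_\nu(N)|\,y_0<y_0/2+y_0/2$. Each integer $\Phi_\nu(N)$ is therefore zero. □

**Lemma 3.4.** *If (2.1) is solvable in $\mathbb N$, then the planar system has a regular rational solution.*

*Proof.* Let $N_1,\dots,N_r$ solve (2.1). Take $\varepsilon=1$ and an integer $y_0>\Gamma(1+\max_iN_i)$. Put $y_j=N_jy_0$ for $1\le j\le r$, and $z_{ij}=N_iy_j$. Let $\sigma$ be a large integer, specified below, and set
$$Z_i=N_i\sigma,\qquad P_i=(N_is,0)+\tfrac1{100}\mathbf 1,\qquad Q_i=(0,N_is).$$
Then
$$\Delta_{il}=N_i\delta_l,\qquad B_i=-N_if-\tfrac15\mathbf 1,\qquad B'_i=-N_if'+\tfrac1{100}\mathbf 1.$$
By the definition of $s$, all bracket coordinates of $\delta_l$ and $N_i\delta_l$ have modulus at most $s/100$. In particular, $f_l^{(1)}\ge19s$ and $f_l^{(2)}\ge-s$.

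Every step has coordinate sum at least $s$, which gives the regularity inequality. The forms (3.10) are positive, so their tests keep a positive coordinate sum when steps are added. It remains to check (3.5)–(3.9). Fix $i$ and omit it.

*Tests containing $B'$.* The second test in (3.5) exceeds (3.6) by an element of $D$, so it suffices to treat (3.6). Let $w$ be the sum of (3.6), $N+j$ copies of $f'$, and $q$ steps of the form $f_l$. Here $j\in\mathbb Z$.

- If $q=0$ and $j\le0$, then $w^{(1)}>0$.
- If $q=0$ and $j\ge1$, then $w^{(2)}>0$.
- If $q\ge1$ and $j\le2q$, then $w^{(1)}\ge17qs>0$.
- If $q\ge1$ and $j>2q$, then $w^{(2)}\ge(19(j-1)-q)s>0$.

*Tests containing $B$.* Let $w$ be the sum of such a test, $N+j$ steps of the form $f_l$, and $q$ copies of $f'$. Then
$$w=jf+qf'+o+v.$$
Here $o$ is $s(-10,1)$ for (3.5), $[-10s,0]$ for (3.7), and $0$ otherwise. The remainder $v$ has bracket coordinates of modulus at most $(3+\max(j,0))s/100$. Since $o^{(1)}\ge-10s$ and $o^{(2)}\ge0$, we have:

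- $w^{(1)}>0$ if $j\ge\max(q,1)$;
- $w^{(2)}>0$ if $q\ge\max(j,1)$;
- $w^{(2)}>0$ if $q=0$ and $j\le-1$.

Only $j=q=0$ remains. For (3.5), we then have $w^{(2)}\ge(1-10\rho-0.03)s>0$. For the test involving $\Delta_l$,
$$w=\sum_{t=1}^N(\delta_{l_t}-\delta_l)+b_l-\tfrac15\mathbf 1,$$
where $f_{l_1},\dots,f_{l_N}$ are the steps used and $b_l$ is the last term of (3.7), (3.8) or (3.9).

If $l=0$, every difference has nonnegative second bracket coordinate and $b_0^{(2)}=1$, so $w^{(2)}>0$. If $l\ge1$ and all $l_t=l$, then $b_l^{(1)}=1$ gives $w^{(1)}>0$.

In the remaining case we use the functional $\pi_l(w)=(2l+1)w^{(1)}+w^{(2)}$, which is nonnegative on $D$. Direct calculation gives
$$\pi_l(\delta_{l'}-\delta_l)=\sigma(l'-l)^2+(2l+1)(\eta_{l'}-\eta_l).$$
The numbers $N_i,\eta_l$ and the vectors $b_l$ with $l\ge1$ do not depend on $\sigma$. Choosing $\sigma$ large therefore makes $\pi_l(w)>0$ whenever some $l_t\ne l$. Thus $w\notin-D$ in every case. □

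### 3.3. Lagrange-Wolfe strong duality

**Theorem 3.5** (Undecidability). *For every $p\ge2$ there are integers $n,m$ and a computable sequence of programs $(\mathrm{IP}_e)$ with $p$ objectives, $n$ variables and $m$ dualized constraints, having the following properties. The maps $F,G$ are linear, $X$ has the form (3.2), and $0$ is a super minimizer of $F(\Omega)$. Moreover:*

1. *if $e\in H$, then $\bar x=0$ has an integer multiplier;*
2. *if $e\notin H$, then for every $T\ge0$ some $x\in X$ satisfies $L_T(x)\le-\mathbf 1$.*

*In particular, it is undecidable whether a given super minimizer is a value of* (LWD).

*Proof.* Apply Lemma 3.2 to the planar system attached to (2.1). By (A) and Lemmas 3.3 and 3.4, this gives biobjective programs of fixed dimensions satisfying (1) and (2). Denote their objectives and Lagrangians by $F^0$ and $L^0$.

Let $R=2p$. Take the objective $(RF^0,0,\dots,0)\in\mathbb R^p$. For $3\le j\le p$, add two variables in $\mathbb N$ with objective vectors $\pm(\mathbf e_j-\mathbf e_2)$ and zero constraint coefficients. With $\Pi w=(w_1,w_2+\dots+w_p)$, we have
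$$\Pi L_T=R\,L^0_{\Pi T/R}.$$
By Lemma 3.2(1), $\langle\mathbf 1,F\rangle\ge0$ on $\Omega$. Hence $0$ is a super minimizer.

If $e\in H$, multiply the biobjective multiplier by $R$ and append zero rows. Since $\Pi$ maps $\mathcal C\setminus\{0\}$ into $\mathbb R^2_+\setminus\{0\}$, Lemma 2.2 shows that the result is a multiplier.

If $e\notin H$ and $T\ge0$, choose $x$ with $\Pi L_T(x)\le(-R,-R)$. Use the added variables to move coordinates $3,\dots,p$ into $(-2,-1]$. The second coordinate is then at most $-R+2(p-2)\le-1$. □

**Corollary 3.6.** *For the programs of Theorem 3.5, no computable function of $e$ bounds the entries of some multiplier whenever one exists. For general* (IP) *with these dimensions, no algorithm approximates the distance from a given super minimizer to $S_1$ within a fixed additive error.*

*Proof.* Suppose that $\beta(e)\in\mathbb N$ is such a bound. The open sets $\{T:L_T(x)<0\}$, $x\in X$, cover the cube $[0,\beta(e)]^{p\times m}$ exactly when $e\notin H$. By compactness and (B), a search for a finite subcover would enumerate the complement of $H$. This contradicts (A).

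In case (1), the distance from $0$ to $S_1$ is zero. In case (2), every point of $S_1$ has a coordinate $\le-1$, so the distance is at least $1$. Multiplying $F$ by a positive integer multiplies $S_1$ by that integer, which proves the second assertion. □

The next theorem gives the matching upper bound. Its proof uses Lenstra's idea [9] of branching along flat directions.

**Theorem 3.7.** *The pairs consisting of an instance of* (IP) *and a feasible point with a multiplier form a recursively enumerable set. For each $p\ge2$, this set is many-one equivalent to $H$. Whenever a multiplier exists, there is one with real algebraic entries.*

*Proof.* By Lemmas 2.2 and 2.4, $T\ge0$ is a multiplier of $\bar x$ exactly when $TG(\bar x)=0$ and, for some $\nu$, the open convex set
$$K=\{x\in\mathbb R^n:Mx<b+\mathbf 1,\ F(\bar x)-L_T(x)\in O_\nu\}$$
contains no integer point.

Define a *certificate* to be a finite tree of rational affine subspaces, possibly empty, with root $\mathbb R^n$. An inner node $V$ carries $d\in\mathbb Z^n$ and $q\in\mathbb N$. It asserts that $|\langle d,x\rangle|\le q$ on $K\cap V$, and its children are $V\cap\{\langle d,x\rangle=j\}$ for the integers $|j|\le q$. A leaf $V$ asserts that $K\cap V=\emptyset$ or $V\cap\mathbb Z^n=\emptyset$. If all assertions hold, then $K\cap\mathbb Z^n=\emptyset$.

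Conversely, suppose that $K\cap\mathbb Z^n=\emptyset$. We construct a valid certificate by induction on $\dim V$. If $V$ cannot be a leaf, then $\dim V\ge1$ and $V\cap\mathbb Z^n$ is an affine lattice spanning $V$. Exhaust the relatively open set $K\cap V$ by increasing convex bodies, and apply (C) to each in lattice coordinates. The bodies contain a common ball, so only finitely many linear forms can occur. One occurs infinitely often and is therefore bounded on $K\cap V$. Clearing denominators gives $d\in\mathbb Z^n$, nonconstant on $V$, and the children have smaller dimension.

Whether $V\cap\mathbb Z^n$ is empty is decidable [13, Chapter 5]. For fixed $\nu$ and a fixed tree, all other assertions are first-order conditions on $T$ with rational coefficients. Enumerating $\nu$ and the trees and applying (B) proves the first and last claims. The second now follows from Theorem 3.5 and the completeness of $H$. □

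### 3.4. Mond-Weir strong duality

We turn to strong duality with super efficiency in the full sense of [17].

**Theorem 3.8** (Strong Duality). *For $(\mathrm{IP}_e)$, the super minimizer $0$ is a super maximizer of* (MWD) *if and only if $e\in H$. Hence this form of strong duality is undecidable for every $p\ge2$.*

*Proof.* By Lemma 2.4 and Theorem 3.5, $0\in S_2$ exactly when $e\in H$. It remains to show that $\operatorname{cl}\operatorname{cone}S_2$ contains no nonzero point of $\mathcal C$.

Every integer vector whose image under $\Pi$ lies in $R(\mathbb Na+\mathbb Na')$ belongs to $F(\Omega)$. Let $u\in S_2$ and $w=\Pi u$; both are integer vectors. No $y\in R(\mathbb Na+\mathbb Na')$ dominates $w$, since otherwise the feasible value $u-(w-y,0,\dots,0)$ would dominate $u$.

Taking $y=0$ shows that $w=0$ or that $w$ has a negative coordinate. If $w_2<0$, taking $y=R|w_2|a$ gives $w_1\le Rk|w_2|$. The case $w_1<0$ is symmetric. Thus $\Pi S_2$ lies in the closed cone
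$$\{w:w_1+Rkw_2\le0\}\cup\{w:Rkw_1+w_2\le0\},$$
which meets $\mathbb R^2_+$ only at $0$. Lemma 2.2 completes the proof. □

*Remark 3.9.* Near subconvexlikeness and the Slater condition are not assumed in these theorems. The failure of convexity comes from the single inequality in (3.2). Without it, $\operatorname{cl}\operatorname{cone}\big((F,G)(X)+\mathbb R^{p+m}_+\big)$ is a convex polyhedral cone, so the problem is nearly subconvexlike in the sense of [16, 17].

### 3.5. Mixed duals and bounded variables

*Remark 3.10.* The mixed duals of [17] replace $T$ by vectors $y^*>0$ and $z^*\ge0$. Their multiplier condition at $\bar x$ is that $\langle z^*,G(\bar x)\rangle=0$ and that $\bar x$ minimizes $\langle y^*,F\rangle+\langle z^*,G\rangle$ on $X$. Since $\operatorname{conv}X$ is a computable rational polyhedron [13, Chapters 16–17], linear programming decides whether such a pair exists. This also covers $p=1$. Thus Theorem 3.5 needs operator multipliers, and its bound $p\ge2$ is sharp.

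Unbounded variables are needed as well. With binary variables the problem is decidable, but it remains harder than checking primal efficiency unless the polynomial hierarchy collapses.

**Theorem 3.11.** *For biobjective instances of* (IP) *with 0–1 variables, deciding whether a given super minimizer has a multiplier is $\Sigma_2^{\mathrm P}$-complete.*

*Proof.* For finite sets, super minimality is minimality. Let $T$ be a multiplier of $\bar x$. For each $x\in X$, record either the equality $L_T(x)=F(\bar x)$ or a coordinate in which $L_T(x)$ is strictly larger. Together with $T\ge0$ and $TG(\bar x)=0$, these conditions form a linear system in $T$, each row of which has polynomial size. It has a rational solution of polynomial size [13, Chapter 10], and every solution is a multiplier. Guessing one and checking all $x$ proves membership in $\Sigma_2^{\mathrm P}$.

For hardness, consider a Boolean sentence $\exists\alpha\in\{0,1\}^r\,\forall\beta\ \phi(\alpha,\beta)$ with $r\ge1$. Deciding such sentences is $\Sigma_2^{\mathrm P}$-complete [14]. Give $T$ the columns $A_j,A'_j$ for $1\le j\le r$. Let the values of $L_T$ be $0$, the vectors
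$$(-1,1)-2rA_j,\qquad(1,-1)-2rA'_j,\qquad\mathbf 1-2r(A_j+A'_j),\tag{3.15}$$
and, whenever $\phi(\alpha,\beta)$ is false,
$$-\mathbf 1+\sum_j\big((1-\alpha_j)A_j+\alpha_jA'_j\big).\tag{3.16}$$
This is realized by a 0–1 program of polynomial size. Use a selector for each vector (3.15) and a selector $\chi$ for (3.16), with sum at most one. Impose $\alpha_j\le\chi$, replace $-\mathbf 1$ and $1-\alpha_j$ in (3.16) by $-\chi\mathbf 1$ and $\chi-\alpha_j$, and encode the gates of $\phi$ linearly, with output at most $1-\chi$. The feasible values are $0$, $\pm(1,-1)$ and $\mathbf 1$, so $0$ is a super minimizer.

Let $T$ be a multiplier. By (3.15), for each $j$ at least one of $A_j,A'_j$ is $\le\frac1{2r}\mathbf 1$. Choose $\alpha_j$ so that (3.16) uses such a column. The resulting vector is $\le-\frac12\mathbf 1$, so it cannot be a value of $L_T$. Hence $\phi(\alpha,\beta)$ holds for all $\beta$.

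Conversely, let $\alpha^*$ witness the sentence. Put $A_j=(2\alpha_j^*,0)$ and $A'_j=(0,2-2\alpha^*_j)$. Each vector (3.15) has a coordinate equal to $1$. Each vector (3.16) has $\alpha\ne\alpha^*$, and so has a coordinate at least $1$. Thus $T$ is a multiplier. □

## References

[1] J. M. Borwein, D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc., 338 (1993), 105–122.

[2] M. Brun, T. Perini, S. Sinha, A. J. Schaefer, On the strength of Lagrangian duality in multiobjective integer programming, Math. Program., published online 2024.

[3] H. W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, J. Optim. Theory Appl., 54 (1987), 489–501.

[4] A. Dunbar, S. Sinha, A. J. Schaefer, Relaxations and duality for multiobjective integer programming, Math. Program., 207 (2024).

[5] A. M. Geoffrion, Lagrangean relaxation for integer programming, Math. Programming Stud., 2 (1974), 82–114.

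[6] P. Hieronymi, D. Nguyen, I. Pak, Presburger arithmetic with algebraic scalar multiplications, Log. Methods Comput. Sci., 17 (2021).

[7] R. G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, Oper. Res., 21 (1973), 221–224.

[8] R. Kannan, L. Lovász, Covering minima and lattice-point-free convex bodies, Ann. of Math., 128 (1988), 577–602.

[9] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res., 8 (1983), 538–548.

[10] Yu. V. Matiyasevich, Hilbert's tenth problem, MIT Press, Cambridge, MA, (1993).

[11] A. Mehra, Super efficiency in vector optimization with nearly convexlike set-valued maps, J. Math. Anal. Appl., 276 (2002), 815–832.

[12] P. H. Sach, D. S. Kim, G. M. Lee, Strong duality for proper efficiency in vector optimization, J. Optim. Theory Appl., 130 (2006), 139–151.

[13] A. Schrijver, Theory of linear and integer programming, Wiley, Chichester, (1986).

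[14] L. J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci., 3 (1976), 1–22.

[15] A. Tarski, A decision method for elementary algebra and geometry, 2nd ed., University of California Press, Berkeley, (1951).

[16] L. Y. Xia, J. H. Qiu, Superefficiency in vector optimization with nearly subconvexlike set-valued maps, J. Optim. Theory Appl., 136 (2008), 125–137.

[17] G. Yu, Strong duality with super efficiency in set-valued optimization, J. Nonlinear Sci. Appl., 10 (2017), doi:10.22436/jnsa.010.06.37.

[18] X. Y. Zheng, Proper efficiency in locally convex topological vector spaces, J. Optim. Theory Appl., 94 (1997), 469–486.
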